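\documentclass[12pt,a4paper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Li}{\mathrm{Li}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathfrak{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{appKPZ}[theorem]{Application to KPZ}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{A short proof of the time expansion for the droplet Kardar-Parisi-Zhang equation and for smooth linear statistics of the GUE at the edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the short time expansion found by Krajenbrink, Le Doussal and Prolhac for the generating function of linear statistics of the Airy point process. It holds to all orders, with a remainder estimate, for real test functions that decay rapidly in the bulk, are smooth slightly past the edge, and obey a growth bound further on. This covers the KPZ equation with droplet initial condition for every Laplace parameter $\sigma\le0$. For arbitrary power series weights the expansion holds coefficient by coefficient in $\sigma$. The leading term follows from Jensen's inequality and $\log x\le x-1$. The known cylindrical KdV equation follows from the equation for a squared eigenfunction. With a trace norm bound, it shows that $\sqrt t$ times the logarithm of the generating function is, up to an exponentially small error, a smooth function of $\sqrt t$ down to $t=0$. The expansion is its Taylor series.
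\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and main results}

\subsection{Overview}

For the Kardar-Parisi-Zhang (KPZ) equation started from a droplet, the law of the height at one point is encoded in a Fredholm determinant \cite{SS,CLR,Dot,ACQ}. Equivalently, it is encoded in a multiplicative average over the Airy point process, the edge limit of the Gaussian Unitary Ensemble (GUE) \cite{BG}. At short time $t$ the logarithm of this average is of order $t^{-1/2}$, and its leading coefficient governs the large deviations of the height \cite{LMRS}. For Schwartz symbols, Basor and Widom \cite{BW} proved the terms of order $t^{-1/2}$ and $t^0$ by comparison with Wiener-Hopf operators.

Krajenbrink, Le Doussal and Prolhac \cite{KLP} found a systematic expansion in powers of $\sqrt t$ for a general test function. Their main result, in Section II\,B of \cite{KLP}, gives it explicitly through order $t^3$. They resum the Fredholm series into an operator formula, evaluate one of its ingredients with the Sparre Andersen theorem, eliminate the others, and integrate. The success of the last two operations is observed order by order, and the remainder is not estimated.

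The shortest earlier route we know, and the closest to ours, is that of Le Doussal \cite{LD}. He inserts a series in $\sqrt t$ into the cylindrical Korteweg-de Vries (KdV) equation and obtains a recursion for the coefficients. This needs three inputs.
\begin{enumerate}
\item \emph{The equation.} It is obtained from the theory of determinant solutions of the Kadomtsev-Petviashvili (KP) equation \cite{PS,QR}, or from a Riemann-Hilbert problem \cite{CCR,CGRT}.
\item \emph{The leading term.} The equation leaves it undetermined, and it is taken from earlier work.
\item \emph{The existence of the expansion.} It is taken from \cite{KLP}.
\end{enumerate}
In a related setting, Quastel and Rodriguez \cite{QRod} combine the KP theorem with a law of large numbers to solve initial value problems by averages over the Airy line ensemble.

Thus neither the equation nor the recursion is new here. Our contribution is to replace each of the three inputs by a short direct argument. The resulting proof uses no resummation, no random walk identity, no Wiener-Hopf theory, no KP theorem and no Riemann-Hilbert problem. It also bounds the remainder, for which we know of no earlier proof beyond the order $t^0$.

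\subsection{The model: Airy point process and test functions}

Let $\{\mathbf a_j\}$ be the Airy point process. For a measurable weight $w:\R\to\R$ we study
\begin{equation}\label{defQ}
Q_t=\E\Big[\prod_j w(t^{1/3}\mathbf a_j)\Big]
\end{equation}
under two assumptions.
\begin{itemize}
\item[(H1)] For some $\delta>0$ one has $w=e^f$ on $(-\infty,2\delta)$, with $f$ real and smooth. At $-\infty$, $f$ and all its derivatives decay faster than any power.
\item[(H2)] For some $C$ and all $y\ge0$, $|w(y)|\le C\exp(Cy^{3/2})$.
\end{itemize}
Condition (H2) makes \eqref{defQ} finite for small $t$. We do not assume that $f$ is small or analytic. For $s\le0$ and $i\ge-1$ we set
\begin{equation}\label{defL}
\LL_i(s)=\frac1\pi\int_0^\infty\rmd x\,\sqrt x\,f^{(i+1)}(s-x),\qquad\text{so that}\quad \LL_i'=\LL_{i+1}.
\end{equation}

The notation of \cite{KLP} corresponds to $f(y)=\beta g(\sigma e^y)$ and $\log Q_t=q_{t,\beta}(\sigma)$. For real $\beta$ and $\sigma$, (H1) holds as soon as $g(0)=0$ and $g$ is real and smooth near the segment from $0$ to $\sigma$. Shifting $y$ by $s$ multiplies $\sigma$ by $e^s$. Hence $\partial_s$ is the operator $\sigma\partial_\sigma$ of \cite{KLP}, $\int_{-\infty}^0\rmd s$ is their $\int_0^\sigma\rmd u/u$, and $\LL_i(0)$ is their $\LL_i$.

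\subsection{Aim and main results}

\subsubsection{Linear statistics of the Airy point process}

\begin{theorem}\label{main}
Assume (H1) and (H2). Then $Q_t>0$ for small $t$, and for every $N\ge0$, as $t\to0^+$,
\begin{equation}\label{expansion}
\log Q_t=\frac{\LL_{-1}(0)}{\sqrt t}+\int_{-\infty}^0\rmd s\,\LL_1(s)^2+\sum_{r=1}^NP_r\big|_{s=0}\,t^{r/2}+\mathcal O\big(t^{(N+1)/2}\big).
\end{equation}
For $r\ge1$, $P_r$ is a polynomial in $\LL_1,\LL_2,\dots$, independent of $w$, with nonnegative rational coefficients and no constant term. With $P_{-2}=0$ and $P_{-1}=\LL_{-1}$, these polynomials are determined by
\begin{equation}\label{recursion}
(r+1)P_r'=\sum_{\substack{i+j=r-2\\ i,j\ge-1}}P_i''P_j''+\frac16P_{r-2}'''',\qquad r\ge0.
\end{equation}
In particular
\begin{equation}\label{P12}
P_1=\frac23\LL_1^3+\frac1{12}\LL_2,\qquad P_2=\frac43\LL_1^3\LL_2+\frac1{12}\LL_2^2+\frac16\LL_1\LL_3,
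\end{equation}
and $P_3,\dots,P_6$ are given by \eqref{P3}--\eqref{P6}.
\end{theorem}

The case $N=6$ is the formula of \cite{KLP}, and \eqref{recursion} is the recursion of \cite{LD}. The calculation in \cite{KLP} is carried out on power series in $\sigma$, and is then used to read off cumulants. Both versions follow as well.

\begin{corollary}\label{cor}
(i) Let $f(y)=\beta g(\sigma e^y)$ and $w=e^f$, where $\beta\in\mathbb C$ and $g$ is any formal power series with $g(0)=0$. Define $\log Q_t$ as a formal series in $\sigma$ by expanding the logarithm of the determinant \eqref{det} in traces. Then \eqref{expansion} holds for the coefficient of each power of $\sigma$.

(ii) Let $f:\R\to\R$ be measurable, as in (H1), and $\mathcal O(e^{Cy})$ for $y\ge0$. Then the $n$-th cumulant of $\sum_jf(t^{1/3}\mathbf a_j)$ has an asymptotic expansion to all orders, equal to $n!$ times the part of \eqref{expansion} of degree $n$ in the $\LL_i$.
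\end{corollary}

\subsubsection{KPZ equation}

\begin{appKPZ}
Let $Z$ be the It\^o solution of $\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z$ with $Z(x,0)=\delta(x)$, where $\xi$ is space-time white noise. For $\sigma\le0$, the exact solution \cite{ACQ,BG} states that $\E\exp(\sigma e^{t/12}Z(0,t))$ equals \eqref{defQ} with $w(y)=(1-\sigma e^y)^{-1}$. This weight satisfies (H1) and (H2). Hence \eqref{expansion} holds for every $\sigma\le0$, with
\begin{equation}\label{Lkpz}
\LL_i(s)=\frac1{\sqrt{4\pi}}\,\Li_{\frac32-i}(\sigma e^s).
\end{equation}
\end{appKPZ}

\begin{remark}
The expansion is also written for $0<\sigma<1$ in \cite{KLP}. The weight then has a non-integrable pole at $y=-\log\sigma>0$, so \eqref{defQ} is not defined as it stands. The expansion holds in two senses: as a series in $\sigma$, by Corollary \ref{cor}, and at fixed $\sigma$ after any bounded modification of $w$ near the pole, by Theorem \ref{main}. The coefficients do not depend on the modification.
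\end{remark}

Section \ref{sec:proof} proves the theorem and Section \ref{sec:cum} the corollary. The Appendix solves \eqref{recursion} by hand through order $t^3$.

\subsection{Known facts about the Airy kernel}

The proof uses the following standard facts \cite{TW,Sos,DLMF}. The Airy point process is determinantal, with kernel
\begin{equation}\label{K}
K(a,b)=\int_0^\infty\rmd z\,\Ai(a+z)\Ai(b+z)=\frac{\Ai(a)\Ai'(b)-\Ai'(a)\Ai(b)}{a-b},
\end{equation}
where $\Ai''(a)=a\,\Ai(a)$. The operator $K$ is an orthogonal projection on $L^2(\R)$, and $\int\rmd b\,K(a,b)^2=K(a,a)$. For a function $h$, write $KhK$ for the integral of rank one operators $\int\rmd a\,h(a)\,K(\cdot,a)\otimes K(a,\cdot)$. Its trace norm obeys
\begin{equation}\label{tracenorm}
\|KhK\|_1\le\int\rmd a\,|h(a)|K(a,a),
\end{equation}
and when the right side is finite,
\begin{equation}\label{det}
\E\Big[\prod_j\big(1+h(\mathbf a_j)\big)\Big]=\Det(I+KhK).
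\end{equation}
Finally, the asymptotics of the Airy function give
\begin{gather}
\Ai(a)^2\le C|a|^{-1/2},\qquad \Ai'(a)^2\le C(1+|a|^{1/2}),\label{Aibounds}\\
K(a,a)\sim\frac{\sqrt{-a}}{\pi}\quad(a\to-\infty),\qquad K(a,a)\le Ce^{-a^{3/2}}\quad(a\ge0).\label{Kbounds}
\end{gather}
Throughout, $C$ and $c$ denote positive constants that do not depend on $t$.

\section{Direct proof of the short time expansion}\label{sec:proof}

Until the last paragraph of this section, $w=e^f$ on all of $\R$, with $f$ a real Schwartz function. Put $\eps=\sqrt t$ and $\phi=e^f-1$, and write $\hat h(a)=h(s+\eps^{2/3}a)$ for any function $h$. Since $K$ is an orthogonal projection,
\begin{equation}\label{T}
T:=I+K\hat\phi K=(I-K)+Ke^{\hat f}K\ \ge\ e^{-\|f\|_\infty}I.
\end{equation}
For $\eps>0$ and $s\in\R$ we define
\begin{equation}
q(\eps,s)=\log\Det\,T,\qquad F=\eps q,\qquad v=F'',
\end{equation}
where primes on these quantities denote $\partial_s$. By \eqref{det}, $\log Q_t=F(\eps,0)/\eps$. We will show that $F$ is smooth down to $\eps=0$.

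\subsection{Uniform bounds}

Let $\mathcal B$ be the algebra of smooth functions $u(\eps,s)$ such that every $s^m\partial_s^ku$, $m,k\ge0$, is bounded on $0<\eps\le1$, $s\le0$.

\begin{property}\label{bounds}
$F\in\mathcal B$.
\end{property}

\begin{proof}
By \eqref{Kbounds}, the rescaled density $\rho_\eps(y)=\eps^{1/3}K(\eps^{-2/3}y,\eps^{-2/3}y)$ satisfies, for $\eps\le1$,
\begin{equation}\label{rho}
\rho_\eps(y)\le C(1+|y|)e^{-y_+},\qquad \lim_{\eps\to0}\rho_\eps(y)=\frac1\pi\sqrt{(-y)_+},
\end{equation}
where $y_+=\max(y,0)$. For a Schwartz function $h$, any $m$, and $s\le0$, \eqref{tracenorm} therefore gives
\begin{equation}\label{hbound}
\eps\|K\hat hK\|_1\le\int\rmd y\,|h(s+y)|\rho_\eps(y)\le C_m(1+|s|)^{-m},
\end{equation}
as one sees by splitting the integral at $y=|s|/2$. By \eqref{T}, $|q|\le C\|T-I\|_1$, so \eqref{hbound} bounds $F$ itself.

By \eqref{tracenorm}, $T-I$ is smooth in $(\eps,s)$ in trace norm. Use $\partial q=\Tr(T^{-1}\partial T)$ and $\partial T^{-1}=-T^{-1}(\partial T)T^{-1}$ repeatedly. For $k\ge1$ this writes $\partial_s^kq$ as a finite linear combination of traces
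\begin{equation}\label{traces}
\Tr\big(T^{-1}K\hat h_1K\cdots T^{-1}K\hat h_nK\big),
\end{equation}
where each $h_i$ is a derivative of $\phi$. Bound $K\hat h_1K$ by \eqref{hbound}, and all other factors in operator norm, using \eqref{T}.
\end{proof}

\subsection{Leading order}

We treat $f$ and $-f$ together. Pairing a symbol with its inverse is familiar from Widom's form of the Szeg\H o theorem \cite{Wid}. Related bounds on exponential moments for projection kernels appear in \cite{BD}.

\begin{property}\label{leading}
For each $s\le0$, $F(\eps,s)\to\LL_{-1}(s)$ as $\eps\to0$.
\end{property}

\begin{proof}
Let $X=\sum_j\hat f(\mathbf a_j)$. By \eqref{rho} and dominated convergence, $\eps\,\E X\to\LL_{-1}(s)$. It remains to show that $q-\E X$ is bounded.

Let $T_\pm$ and $q_\pm=\log\E e^{\pm X}$ correspond to $\pm f$. Jensen's inequality gives $q_\pm\ge\pm\E X$. The product $T_+T_-$ is similar to the positive operator $T_+^{1/2}T_-T_+^{1/2}$, so $\log x\le x-1$ yields
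\begin{equation}\label{sandwich}
0\le q_+-\E X\le q_++q_-=\log\Det(T_+T_-)\le\Tr(T_+T_--I).
\end{equation}
Put $\phi_\pm=e^{\pm f}-1$. Using $\int\rmd b\,K(a,b)^2=K(a,a)$ and then symmetrizing in $(a,b)$,
\begin{align}
\Tr(T_+T_--I)&=\iint\rmd a\,\rmd b\,\big[\hat\phi_+(a)+\hat\phi_-(b)+\hat\phi_+(a)\hat\phi_-(b)\big]K(a,b)^2\nonumber\\
&=\iint\rmd a\,\rmd b\,\big[\cosh\big(\hat f(a)-\hat f(b)\big)-1\big]K(a,b)^2.\label{cosh}
\end{align}
Set $y=\eps^{2/3}a=\tan\theta$ and $z=\eps^{2/3}b=\tan\eta$. The function $\theta\mapsto f(s+\tan\theta)$ is smooth and $\pi$-periodic. So the bracket in \eqref{cosh} is at most
\[
C\sin^2(\theta-\eta)=\frac{C(y-z)^2}{(1+y^2)(1+z^2)}.
\]
By \eqref{K} and symmetry, we may bound \eqref{cosh} by replacing $K(a,b)^2$ with $4\Ai(a)^2\Ai'(b)^2/(a-b)^2$. The measure $\rmd a\,\rmd b/(a-b)^2$ is scale invariant. By \eqref{Aibounds}, for $\eps\le1$ the integral \eqref{cosh} is thus at most
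\[
C\int\rmd y\,\frac{|y|^{-1/2}}{1+y^2}\int\rmd z\,\frac{1+|z|^{1/2}}{1+z^2}<\infty.\qedhere
\]
\end{proof}

\subsection{Evolution equation}

The next identity is the cylindrical KdV equation of \cite{LD,CCR}, written in the variable $\eps$.

\begin{property}\label{evolution}
For $\eps>0$,
\begin{equation}\label{kdv}
\partial_\eps v=2vv'+\frac\eps6v'''.
\end{equation}
\end{property}

The idea is that a change of time is only a dilation of the weight, and that the response to any change of the weight is a squared eigenfunction. Equation \eqref{schrodinger} and the first identity in \eqref{moments} below form the integro-differential Painlev\'e II equation of \cite{ACQ}. We derive them with a commutator, in the manner of \cite{TW}. The third order equation for squared eigenfunctions is a classical tool of KdV theory \cite{GGKM}.

\begin{proof}
At fixed $(\eps,s)$, the derivatives of $q$ are built from traces of the form \eqref{traces}, which are continuous in $f$ for the Schwartz topology. We may therefore assume that $f$ is supported in the interior of a compact interval $J$.

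Change variables to $\lambda=s+\eps^{2/3}a$ and $\mu=s+\eps^{2/3}b$, and put
\[
A(\lambda)=\eps^{-2/3}\Ai(a),\qquad k(\lambda,\mu)=\eps^{-2/3}K(a,b).
\]
Then $e^q=\Det\,M$, where $M=I+k\phi$ acts on $L^2(J)$. In particular $M$ is invertible. All kernels are smooth, and primes denote $\partial_s$ at fixed $\lambda,\mu$. With $\langle u_1,u_2\rangle=\int_J\rmd\lambda\,u_1u_2\phi$, the Airy equation and the two forms of \eqref{K} read
\begin{equation}\label{three}
tA''=(\lambda-s)A,\qquad M'=A\langle A,\cdot\rangle,\qquad[\lambda,M]=tA'\langle A,\cdot\rangle-tA\langle A',\cdot\rangle.
\end{equation}

\emph{The eigenfunction.} Let $\psi=M^{-1}A$, so that $q'=\Tr(M^{-1}M')=\langle A,\psi\rangle$. Differentiating $M\psi=A$ twice gives the first line below, and multiplying it by $\lambda-s$ gives the second:
\begin{align*}
M\psi''&=A''-A'\langle A,\psi\rangle-A\langle A',\psi\rangle-2A\langle A,\psi'\rangle,\\
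t^{-1}M\big((\lambda-s)\psi\big)&=A''-A'\langle A,\psi\rangle+A\langle A',\psi\rangle.
\end{align*}
The difference of the right sides is $-2q''A=-2q''M\psi$. Hence
\begin{equation}\label{schrodinger}
t\psi''=(\lambda-s-2tq'')\psi.
\end{equation}
Whenever $\psi''=\omega\psi$, the square $Y=\psi^2$ satisfies $Y'''=4\omega Y'+2\omega'Y$. Here this is
\begin{equation}\label{square}
tY'''=4\big((\lambda-s)Y\big)'+2Y-8tq''Y'-4tq'''Y.
\end{equation}

\emph{Varying the weight.} We have $q'=\int\rmd\lambda\,A\,\phi(I+k\phi)^{-1}A$. Under a variation $\dot\phi$ of $\phi$, the operator $\phi(I+k\phi)^{-1}$ varies by $(I+\phi k)^{-1}\dot\phi\,(I+k\phi)^{-1}$. Since $I+\phi k$ is the transpose of $M$, the variation of $q'$ is $\int\rmd\lambda\,Y\dot\phi$.

Now replace $\phi(\lambda)$ by $\phi(\alpha\lambda+\gamma)$. By the definition of $q$, this turns $q(\eps,s)$ into $q(\alpha^{3/2}\eps,\alpha s+\gamma)$, and so $q'(\eps,s)$ into $\alpha\,q'(\alpha^{3/2}\eps,\alpha s+\gamma)$. Differentiating in $\gamma$ and in $\alpha$ at $(\alpha,\gamma)=(1,0)$ gives
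\begin{equation}\label{moments}
\int Y\,\rmd\phi(\lambda)=q'',\qquad\int(\lambda-s)Y\,\rmd\phi(\lambda)=q'+\frac32\,\eps\,\partial_\eps q'.
\end{equation}
Integrating \eqref{square} against $\rmd\phi(\lambda)$, we obtain
\[
t\,\partial_s^5q=6q''+6\eps\,\partial_\eps q''-12t\,q''q'''.
\]
With $v=\eps q''$ and $t=\eps^2$, this is \eqref{kdv}.
\end{proof}

\subsection{Expansion to all orders}

Equation \eqref{kdv} contains no negative power of $\eps$. It therefore turns bounds on derivatives in $s$ into bounds on derivatives in $\eps$.

\begin{proof}[Proof of Theorem \ref{main}]
By Property \ref{bounds} and \eqref{kdv}, $F$, $v$ and $\partial_\eps v$ lie in $\mathcal B$. So we may integrate \eqref{kdv} twice from $s=-\infty$:
\begin{equation}\label{F1}
\partial_\eps F=\int_{-\infty}^sv^2+\frac\eps6v'.
\end{equation}
Differentiate again in $\eps$. By \eqref{kdv}, $\partial_\eps(v^2)=\big(\frac43v^3+\frac\eps6(2vv''-v'^2)\big)'$, so the integral disappears:
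\begin{equation}\label{F2}
\partial_\eps^2F=\frac43v^3+\frac16v'+\frac\eps6\big(4vv''+v'^2\big)+\frac{\eps^2}{36}v''''.
\end{equation}
By induction using \eqref{kdv}, each $\partial_\eps^nF$ with $n\ge2$ is a universal polynomial in $\eps,v,v',\dots$. It has nonnegative rational coefficients and vanishes when $v\equiv0$. In particular $\partial_\eps^nF\in\mathcal B$ for all $n$.

All derivatives of $F$ are thus bounded, and $F$ extends smoothly to $0\le\eps\le1$, $s\le0$. Property \ref{leading} gives $F(0,s)=\LL_{-1}(s)$, hence $\partial_s^kv(0,s)=\LL_{k+1}(s)$. Put $P_r=\partial_\eps^{r+1}F(0,s)/(r+1)!$. Then $P_0=\int_{-\infty}^s\LL_1^2$ by \eqref{F1} and dominated convergence, and for $r\ge1$, $P_r$ is a polynomial of the stated kind. Taylor's formula for $F(\eps,0)$, divided by $\eps$, is \eqref{expansion}.

The coefficient of $\eps^r$ in $\partial_\eps F'=v^2+\frac\eps6v''$ is \eqref{recursion}. These manipulations are algebraic, so \eqref{recursion} holds with the $\LL_i$ as indeterminates. It determines $P_r$ for $r\ge1$, because a polynomial without constant term is determined by its derivative in $s$. Equation \eqref{F2} and its $\eps$-derivative give \eqref{P12} at $\eps=0$. The next four polynomials are computed in the Appendix.

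Finally, let $w$ satisfy only (H1) and (H2). As in \cite{BW}, we modify it beyond the edge. Take a smooth cutoff $\chi$, equal to $1$ on $(-\infty,\delta]$ and to $0$ on $[3\delta/2,\infty)$. Then $\chi f$ is a Schwartz function with the same $\LL_i(s)$, $s\le0$, as $f$. Let $T$ be its operator \eqref{T} at $s=0$. We have $Q_t=\Det(T+\Delta)$, where by \eqref{tracenorm}, \eqref{Kbounds} and (H2)
\begin{equation}\label{cutoff}
\|\Delta\|_1\le C\int_{\delta\eps^{-2/3}}^\infty\rmd a\,e^{(C\eps-1)a^{3/2}}=\mathcal O(e^{-c/\eps}).
\end{equation}
Since $T^{-1}$ is bounded uniformly in $\eps$, $Q_t/\Det\,T=\Det(I+T^{-1}\Delta)=1+\mathcal O(e^{-c/\eps})$. So $Q_t>0$ for small $t$, and \eqref{expansion} is unchanged.
\end{proof}

\section{Cumulants and power series in $\sigma$}\label{sec:cum}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $f_\theta$ be a smooth family of real Schwartz functions with $f_0=0$. Derivatives of $q$ in $\theta$ again produce traces \eqref{traces} with Schwartz $h_i$. So all derivatives of $F$ in $(s,\theta)$ lie in $\mathcal B$, locally uniformly in $\theta$. By \eqref{kdv} and \eqref{F1}, the same holds for all derivatives in $(\eps,s,\theta)$. Hence $F$ is smooth in the three variables down to $\eps=0$, and \eqref{expansion} may be differentiated $n$ times at $\theta=0$.

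For (ii), take $f_\theta=\theta\chi f$. For (i), the coefficient of $\sigma^n$ on each side of \eqref{expansion} is a polynomial of degree at most $n$ in the first $n$ coefficients of $\beta g$. By interpolation it suffices to treat a real polynomial $\beta g$, and we take $f_\theta(y)=\chi(y)\beta g(\theta e^y)$.

It remains to remove $\chi$. At $\theta=0$ we have $T=I$, so $\partial_\theta^nq$ is a finite combination of traces of products of operators $K\hat hK$. Each factor has trace norm $\mathcal O(1/\eps)$. As in \eqref{cutoff}, it changes by $\mathcal O(e^{-c/\eps})$ in trace norm when $\chi$ is replaced by $1$. The expansion is therefore unchanged.
\end{proof}

\section{Conclusions}

Under (H1) and (H2), the expansion of \cite{KLP} is the Taylor series in $\sqrt t$ of a solution of \eqref{kdv}, integrated twice in $s$ and divided by $\sqrt t$. The projection property of the Airy kernel supplies the uniform bounds and the initial value. Its two expressions in \eqref{K} supply the equation. The conservation law behind \eqref{F2} explains an observation of \cite{KLP}: after the order $t^0$, the integration over $\sigma$ can always be carried out.

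Our constants depend on $f$, and so on $\sigma$. We make no claim about the long time resummation in \cite{KLP}, where $\sigma$ grows with $t$, or about the Brownian initial condition.

\appendix

\section{Coefficients of the expansion through order $t^3$}

Formulas \eqref{P3}--\eqref{P6} can be checked by substitution into \eqref{recursion}. The two rules below make it easy to derive them by hand. They are the string and dilaton equations of \cite{Wit} in the present variables, as one expects from Okounkov's relation between the Airy process and intersection numbers \cite{Oko}. We prove them directly from \eqref{recursion}.

\subsection{Form of the general term}

We work in $\mathbb Q[\LL_1,\LL_2,\dots]$ and write $\partial_i=\partial/\partial\LL_i$. The derivation $D\LL_i=\LL_{i+1}$ kills only constants, and satisfies $[\partial_1,D]=0$ and $[\partial_2,D]=\partial_1$. Put $U_r=P_r'$ for $r\ge0$ and $V_r=P_r''$ for $r\ge-1$, with $V_r=0$ for $r<-1$. Thus $V_{-1}=\LL_1$, $V_0=2\LL_1\LL_2$, and for $r\ge0$
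\begin{equation}\label{UV}
(r+1)U_r=\sum_{i+j=r-2}V_iV_j+\frac16D^2V_{r-2},\qquad V_r=DU_r.
\end{equation}
By induction, each monomial $\LL_{n_1+1}\cdots\LL_{n_m+1}$ of $V_r$ has $m=r+2-2p$ and $\sum n_j=r+1+p$ for some integer $p\ge0$. Indeed $p$ is additive in the quadratic term and increases by one in the linear term. For the monomials of $P_r$, $r\ge1$, it follows that
\begin{equation}\label{grading}
m=r+2-2p,\qquad n_1+\dots+n_m=r-1+p.
\end{equation}

\begin{property}
For $r\ge2$,
\begin{equation}\label{rules}
\partial_1P_r=2DP_{r-1},\qquad\partial_2P_r=2(r-1)P_{r-1}.
\end{equation}
\end{property}

\begin{proof}
The identities
\[
\partial_1V_i=2DV_{i-1}+\delta_{i,-1},\qquad\partial_2V_i=2(i+1)V_{i-1}
\]
hold for $i\le0$. Suppose they hold for $i<r$, where $r\ge1$. Apply $\partial_1$ and $\partial_2$ to \eqref{UV}, using $\partial_2D^2=D^2\partial_2+2D\partial_1$ and then \eqref{UV} at $r-1$:
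\[
(r+1)\partial_1U_r=2V_{r-1}+2rDU_{r-1},\qquad(r+1)\partial_2U_r=2(r+1)\,rU_{r-1}.
\]
Thus $\partial_1U_r=2V_{r-1}$ and $\partial_2U_r=2rU_{r-1}$, and the commutation relations give the two identities for $i=r$.

For $r\ge2$, the same two equalities give \eqref{rules} up to additive constants, since $D\partial_1P_r=\partial_1U_r$ and $D\partial_2P_r=\partial_2U_r-\partial_1P_r$. The constants vanish because, by \eqref{grading}, neither $\LL_1$ nor $\LL_2$ is a monomial of $P_r$.
\end{proof}

\subsection{Explicit formula}

Let $R_r$ be the value of $P_r$ at $\LL_1=\LL_2=0$. Integrating \eqref{rules} gives, for $r\ge2$,
\begin{equation}\label{build}
P_r=2\int_0^{\LL_1}\rmd\LL_1\,DP_{r-1}+2(r-1)\int_0^{\LL_2}\rmd\LL_2\,P_{r-1}\big|_{\LL_1=0}+R_r.
\end{equation}
For odd $r$, \eqref{UV} shows that the coefficient $\ell_r$ of the linear term of $P_r$ obeys $6(r+1)\ell_r=\ell_{r-2}$, with $\ell_1=1/12$. Together with \eqref{grading}, this leaves five unknown numbers:
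\[
R_3=\frac{\LL_5}{288},\quad R_4=c_1\LL_3\LL_4,\quad R_5=c_2\LL_3^3+\frac{\LL_8}{10368},\quad R_6=c_3\LL_3\LL_7+c_4\LL_4\LL_6+c_5\LL_5^2.
\]
Each is fixed by the coefficient of one monomial in \eqref{UV}, as shown in Table \ref{tab}.

\begin{table}[h!]
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
$\ r\ $ & Monomial & Equation & Result\\
\hline\hline
4 & $\LL_4^2$ & $5c_1=\frac1{144}+\frac16\cdot\frac76$ & $c_1=\frac{29}{720}$\\
5 & $\LL_3^2\LL_4$ & $6(3c_2+8c_1)=\frac1{18}+\frac16\cdot\frac{59}3$ & $c_2=\frac7{90}$\\
6 & $\LL_3\LL_8$ & $7\big(c_3+\frac5{5184}\big)=\frac16\cdot\frac{119}{720}$ & $c_3=\frac{77}{25920}$\\
6 & $\LL_4\LL_7$ & $7(c_3+c_4)=\frac1{1728}+\frac16\cdot\frac{255}{720}$ & $c_4=\frac{503}{90720}$\\
6 & $\LL_5\LL_6$ & $7(c_4+2c_5)=\frac16\cdot\frac{370}{720}$ & $c_5=\frac{607}{181440}$\\
\hline
\end{tabular}
\caption{The five remaining coefficients. The terms with a factor $\frac16$ come from $\frac16D^4P_{r-2}$. The other terms on the right come from $V_1^2$, $2V_1V_2$ and $2V_1V_3$.}
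\label{tab}
\end{table}

Starting from \eqref{P12}, formula \eqref{build} now gives
\begin{align}
P_3={}&\tfrac83\LL_1^3\LL_2^2+\tfrac23\LL_1^4\LL_3+\tfrac19\LL_2^3+\tfrac23\LL_1\LL_2\LL_3+\tfrac16\LL_1^2\LL_4+\tfrac1{288}\LL_5,\label{P3}\\[1ex]
P_4={}&\tfrac{16}3\LL_1^3\LL_2^3+4\LL_1^4\LL_2\LL_3+\tfrac4{15}\LL_1^5\LL_4+\tfrac16\LL_2^4+2\LL_1\LL_2^2\LL_3+\tfrac23\LL_1^2\LL_3^2\nonumber\\
&+\LL_1^2\LL_2\LL_4+\tfrac19\LL_1^3\LL_5+\tfrac{29}{720}\LL_3\LL_4+\tfrac1{48}\LL_2\LL_5+\tfrac1{144}\LL_1\LL_6,\label{P4}\\[1ex]
P_5={}&\tfrac{32}3\LL_1^3\LL_2^4+16\LL_1^4\LL_2^2\LL_3+\tfrac85\LL_1^5\LL_3^2+\tfrac{32}{15}\LL_1^5\LL_2\LL_4+\tfrac4{45}\LL_1^6\LL_5\nonumber\\
&+\tfrac4{15}\LL_2^5+\tfrac{16}3\LL_1\LL_2^3\LL_3+\tfrac{16}3\LL_1^2\LL_2\LL_3^2+4\LL_1^2\LL_2^2\LL_4+\tfrac{14}9\LL_1^3\LL_3\LL_4\nonumber\\
&+\tfrac89\LL_1^3\LL_2\LL_5+\tfrac1{18}\LL_1^4\LL_6+\tfrac7{90}\LL_3^3+\tfrac{29}{90}\LL_2\LL_3\LL_4+\tfrac1{12}\LL_2^2\LL_5\nonumber\\
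&+\tfrac{29}{360}\LL_1\LL_4^2+\tfrac{11}{90}\LL_1\LL_3\LL_5+\tfrac1{18}\LL_1\LL_2\LL_6+\tfrac1{144}\LL_1^2\LL_7+\tfrac1{10368}\LL_8,\label{P5}\\[1ex]
P_6={}&\tfrac{64}3\LL_1^3\LL_2^5+\tfrac{160}3\LL_1^4\LL_2^3\LL_3+16\LL_1^5\LL_2\LL_3^2+\tfrac{32}3\LL_1^5\LL_2^2\LL_4+\tfrac{16}9\LL_1^6\LL_3\LL_4\nonumber\\
&+\tfrac89\LL_1^6\LL_2\LL_5+\tfrac8{315}\LL_1^7\LL_6+\tfrac49\LL_2^6+\tfrac{40}3\LL_1\LL_2^4\LL_3+\tfrac{80}3\LL_1^2\LL_2^2\LL_3^2\nonumber\\
&+\tfrac{40}3\LL_1^2\LL_2^3\LL_4+\tfrac{32}9\LL_1^3\LL_3^3+\tfrac{140}9\LL_1^3\LL_2\LL_3\LL_4+\tfrac{40}9\LL_1^3\LL_2^2\LL_5+\tfrac79\LL_1^4\LL_4^2\nonumber\\
&+\tfrac{11}9\LL_1^4\LL_3\LL_5+\tfrac59\LL_1^4\LL_2\LL_6+\tfrac1{45}\LL_1^5\LL_7+\tfrac79\LL_2\LL_3^3+\tfrac{29}{18}\LL_2^2\LL_3\LL_4\nonumber\\
&+\tfrac5{18}\LL_2^3\LL_5+\tfrac{10}9\LL_1\LL_3^2\LL_4+\tfrac{29}{36}\LL_1\LL_2\LL_4^2+\tfrac{11}9\LL_1\LL_2\LL_3\LL_5+\tfrac5{18}\LL_1\LL_2^2\LL_6\nonumber\\
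&+\tfrac{17}{60}\LL_1^2\LL_4\LL_5+\tfrac8{45}\LL_1^2\LL_3\LL_6+\tfrac5{72}\LL_1^2\LL_2\LL_7+\tfrac1{216}\LL_1^3\LL_8\nonumber\\
&+\tfrac{607}{181440}\LL_5^2+\tfrac{503}{90720}\LL_4\LL_6+\tfrac{77}{25920}\LL_3\LL_7+\tfrac5{5184}\LL_2\LL_8+\tfrac1{5184}\LL_1\LL_9.\label{P6}
\end{align}
These agree term by term with \cite{KLP}.

\end{document}
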